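# A Short Regret Analysis for Contextual Dueling Bandits with Offline Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual dueling bandits model a learner that adapts to context using only pairwise comparisons. Saha and Schapire (NeurIPS 2025) reduced this problem to offline regression, with $\tilde O(\sqrt{dT})$ regret over action sets in $\mathbb R^d$. Their analysis uses an $\varepsilon$-net, Lagrange multipliers, and a two-sided induction comparing the true and empirical regret of every policy. We prove the same bound, with explicit constants, from one directional derivative and one inequality that passes from each epoch to the next in three lines. Empirical regret is never introduced. The same method proves their $K$-armed theorem. The continuous-action theorem needs a correction, because its ridge parameter is missing a square, and we also state two hypotheses that the original proof uses without listing them. Counterexamples show that the theorem is false if any one of these three changes is omitted.

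## 1 Introduction

People often find it easier to compare two options than to score one, so recommender systems and language models are commonly trained on comparisons. In a contextual dueling bandit [4], the learner sees a context, proposes two actions, and is told which one won. Saha and Krishnamurthy [8] gave an efficient algorithm based on an online regression oracle. Saha and Schapire [9] moved to the weaker offline oracle, with `Double-Monster` for $K$ arms and `Double-Monster-Inf` for continuous action spaces.

An offline oracle is accurate on the distribution that produced its data, but its output is used to play a different distribution. The standard way across this gap comes from Agarwal et al. [2] and Simchi-Levi and Xu [10]. One shows that the learner has small empirical regret and that it covers every policy of small empirical regret. One then proves, by a coupled induction, that true and empirical regret bound each other. This is the route of [9], and it remains in use, for example in [3, Lemma 19].

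Xu and Zeevi [12] avoid that induction with a different algorithm, which calls the oracle every round. Closest to our work, Qin and Zhang [7] give a general framework for reward feedback and analyze it one context at a time. They also pass through low-regret and coverage properties stated in terms of empirical regret. Table 1 summarizes these approaches.

| Reference | Feedback | Route to the regret bound |
|---|---|---|
| `FALCON+` [10] | Reward | Two-sided induction between true and empirical regret |
| `UCCB` [12] | Reward | Optimism and a potential sum, with $O(T)$ oracle calls |
| `OE2D` [7] | Reward | Low empirical regret and coverage, per context |
| `Double-Monster-Inf` [9] | Dueling | $\varepsilon$-net, KKT conditions, two-sided induction |
| Same algorithm (this paper) | Dueling | One derivative and one scalar recursion |

*Table 1: Analyses of contextual bandit algorithms with offline oracles.*

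This leads us to ask: *can the regret be bounded without comparing true and empirical regret at all?*

### 1.1 Our contributions

**(1) Warm-Up: $K$ Arms.** Sections 4 and 5 prove the bound of [9, Theorem 5]. We need its idempotent best-response assumption only for the true preferences, rather than for the whole function class.

**(2) Main Result: Continuous Action Spaces.** Section 6, which does not depend on the warm-up, proves the bound of [9, Theorem 11].

**Theorem 1 (Main result, informal).** *If epoch $m$ has $n_m$ rounds and uses an estimate with squared error $\mathcal E_m$, then `Double-Monster-Inf`, with the corrected ridge parameter, has regret $O(n_1+\sum_{m\ge2}n_m\sqrt{d\mathcal E_m})$ with high probability.*

The idea is to bound the *sum* of the learner's true regret and the variance of an arbitrary duel by the true gaps of the two actions in that duel. This inequality, (8) below, implies its own successor in the next epoch. Applied to the best action dueling itself, it is the regret bound.

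The other ingredients are known. The directional derivative is the argument of Kiefer and Wolfowitz [6], and log-determinant designs for contextual bandits appear in [5, 12]. Bounding variance by regret, and transferring estimation error by Cauchy–Schwarz, come from [2, 10]. Working at a fixed context follows [7], whose design objective also adds a variance term to an (estimated) regret term. Our contribution is inequality (8) and the observation that it can replace the two-sided comparison.

**(3) Corrections to the Statement.** Theorem 11 of [9] is false as printed. We prove it with three changes, and Appendix B shows that none can be omitted.

- **Ridge parameter.** The printed value is $c=5d/(64D^2\gamma_{m(T)})$, and $\gamma_{m(T)}$ should be squared. The proof of [9, Lemma 18] drops a factor $\gamma_m$ in front of the ridge term. Our bound is stated for every $c>0$.
- **Boundedness.** The bounds imposed on the true scoring function must also hold for the estimates. The proofs of [9, Lemmas 16 and 18] use this.
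- **Learning rates.** The proof of [9, Lemma 16] uses $\gamma_{m-1}\le\gamma_m$. We assume only $\gamma_{m-1}\le2\gamma_m$, and we do not need the condition $\tau_m\ge2^m$.

In both theorems we place the epoch length outside the square root, as in Appendices C.5 and D.1.2 of [9]. This is the reading that gives the announced $\sqrt T$ rates.

## 2 Problem Setup

**Notation.** We write $\mathcal S_K$ for the probability simplex on $[K]$, $\|u\|_H^2=u^\top Hu$, and $\sigma(s)=1/(1+e^{-s})$.

**Setting.** In round $t$, a context $x_t$ is drawn independently from a fixed distribution. The learner draws a duel $(a_t,b_t)$ from a distribution $p^{(t)}(x_t)$ and observes $o_t\in\{0,1\}$, where $1$ means that $a_t$ won. We write $\mathbb E_x$ for expectation over a fresh context. As in [9], all maxima are assumed to be attained and all selections to be measurable.

**Objective (1): $K$ Arms.** The learner knows a class $\mathcal M$ of maps from contexts to skew-symmetric matrices in $[-1,1]^{K\times K}$. For an unknown $M^*\in\mathcal M$, the label $2o_t-1$ has conditional mean $M^*(x_t)[a_t,b_t]$. The best-response regret is
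$$\text{BR-Reg}_T=\sum_{t=1}^T\mathbb E_x\max_{i\in[K]}\ \mathbb E_{(a,b)\sim p^{(t)}(x)}\frac{M^*(x)[i,a]+M^*(x)[i,b]}2 .$$

**Objective (2): Continuous Action Spaces.** The learner knows an action set $\mathcal K\subset\mathbb R^d$ and a class $\Phi$ of maps from contexts to $\mathbb R^d$. For an unknown $\phi^*\in\Phi$, the label $o_t$ has conditional mean $\sigma(\langle\phi^*(x_t),a_t-b_t\rangle)$. The regret is
$$\text{BR-Reg}^{(cont)}_T=\sum_{t=1}^T\mathbb E_x\max_{a^*\in\mathcal K}\ \mathbb E_{(a,b)\sim p^{(t)}(x)}\Big\langle\phi^*(x),\,a^*-\frac{a+b}2\Big\rangle .$$

**Assumption 1 (Boundedness).** *Every $\phi\in\Phi$ satisfies $\|\phi(x)\|\le D$ and $|\langle\phi(x),a\rangle|\le1$ for all $x$ and all $a\in\mathcal K$.*

Both bounds are assumed for $\phi^*$ in [9]. Discarding the functions that violate them therefore preserves realizability.

## 3 Offline Regression Oracles

An oracle receives labeled triples $(x,a,b)$ and returns a member of the class. Let $\hat f$ be the conditional mean of the label that this member predicts, and let $f^*$ be the true conditional mean.

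**Assumption 2 (Oracle guarantee).** *Given $n$ i.i.d. realizable examples, with probability at least $1-\delta$ the output satisfies $\mathbb E(\hat f-f^*)^2\le\mathcal E_{\rm off}(\delta,n)$ under the sampling distribution.*

Both algorithms use a schedule $0=\tau_0<\tau_1<\cdots$. Epoch $m$ has $n_m=\tau_m-\tau_{m-1}$ rounds, and $N=m(T)$ is the epoch containing round $T$. At the start of epoch $m$, the oracle is run on the data of epoch $m-1$ and gives a predictor $f_m$. The first estimate is an arbitrary member of the class. One rule $x\mapsto p_m(x)$ is then played throughout the epoch.

For $m\ge2$, put $\mathcal E_m=\mathcal E_{\rm off}(\delta/(2m^2),n_{m-1})$. Conditionally on the past, the data within an epoch are i.i.d. Since $\sum_{m\ge2}\delta/(2m^2)<\delta$, with probability at least $1-\delta$ we have
$$\mathbb E_x\,\mathbb E_{(a,b)\sim p_{m-1}(x)}\big(f_m(x,a,b)-f^*(x,a,b)\big)^2\le\mathcal E_m\qquad(2\le m\le N).\tag{1}$$
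In the proofs we fix an outcome satisfying (1), so the estimates and the rules $p_m$ are fixed functions of $x$.

**Assumption 3 (Learning rates).** *The learning rates satisfy $\gamma_{m-1}\le2\gamma_m$ for $3\le m\le N$.*

For both algorithms, this says that $\mathcal E_m\le4\mathcal E_{m-1}$.

## 4 Warm-Up: $K$-Armed Contextual Dueling Bandits

**`Double-Monster` [9].** Let $M_m$ be the estimate in epoch $m$. Set $\gamma_1=1$ and $\gamma_m=K/\sqrt{\mathcal E_m}$ for $m\ge2$. At context $x$, which we suppress, the algorithm plays any distribution $p_m$ on $[K]^2$ whose left and right marginals $\ell_m,r_m$ satisfy
$$(M_m\ell_m)_i+(M_mr_m)_j+\frac2{\gamma_m\,p_m(i,j)}\le\frac{5K^2}{\gamma_m}\qquad\text{for all }i,j.\tag{2}$$
Appendix A shows that such a distribution exists.

### 4.1 Performance Guarantee

At a given context, define the gap of $v\in\mathcal S_K$ by $\Delta(v)=\max_{u\in\mathcal S_K}u^\top M^*v$. A maximizer is called a best response to $v$. Since $v^\top M^*v=0$, the gap lies in $[0,1]$.

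**Assumption 4 (Idempotent best response).** *For every policy $\pi$ mapping contexts to $\mathcal S_K$, and for almost every $x$, some best response $u$ to $\pi(x)$ has $\Delta(u)=0$.*

This follows from [9, Assumption 3] applied to $M^*$ alone.

**Theorem 2 (Regret of `Double-Monster`).** *Under Assumptions 2, 3 and 4, with probability at least $1-\delta$,*
$$\text{BR-Reg}_T\le\tau_1+14K\sum_{m=2}^Nn_m\sqrt{\mathcal E_m}.$$

## 5 Regret Analysis of `Double-Monster`: Proof of Theorem 2

Fix a context at which Assumption 4 holds for the finitely many policies $\ell_m,r_m$. By convexity of $\Delta$, a round of epoch $m$ costs at most $R_m=\frac12(\Delta(\ell_m)+\Delta(r_m))\le1$. For $u,v\in\mathcal S_K$, define
$$V_m(u,v)=\sum_{i,j}\frac{u_iv_j}{p_m(i,j)},\qquad \varepsilon_m=\sum_{i,j}p_{m-1}(i,j)\,\big(M_m[i,j]-M^*[i,j]\big)^2 .$$
Multiplying (2) by $\gamma_mu_iv_j/2$ and summing gives
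$$V_m(u,v)+\tfrac{\gamma_m}2\big(u^\top M_m\ell_m+v^\top M_mr_m\big)\le\tfrac52K^2.\tag{3}$$

**The recursion.** Let $z_1=\frac52K^2+1$ and $z_m=5K^2+2\gamma_m^2\varepsilon_m+\frac12z_{m-1}$. We claim that, for $2\le m\le N$ and all $u,v$,
$$\gamma_mR_m\le z_m,\qquad V_m(u,v)\le z_m+\gamma_m\big(\Delta(u)+\Delta(v)\big).\tag{4}$$
In proving this we may use $V_{m-1}(u,v)\le z_{m-1}+2\gamma_m(\Delta(u)+\Delta(v))$. For $m=2$ this follows from (3), and for $m>2$ from the induction hypothesis and Assumption 3. Cauchy–Schwarz, the bound $(u_iv_j)^2\le u_iv_j$, and AM–GM now give
$$\gamma_m\big|u^\top(M_m-M^*)v\big|\le\gamma_m\sqrt{\varepsilon_mV_{m-1}(u,v)}\le\gamma_m^2\varepsilon_m+\tfrac14z_{m-1}+\tfrac{\gamma_m}2\big(\Delta(u)+\Delta(v)\big).$$
Apply this to the pairs $(u,\ell_m)$ and $(v,r_m)$ in (3):
$$V_m(u,v)+\tfrac{\gamma_m}2\big(u^\top M^*\ell_m+v^\top M^*r_m\big)\le\tfrac12z_m+\tfrac{\gamma_m}2R_m+\tfrac{\gamma_m}4\big(\Delta(u)+\Delta(v)\big).\tag{5}$$
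Take $u$ and $v$ to be best responses to $\ell_m$ and $r_m$ with zero gap. The left side is then at least $\gamma_mR_m$, so $\gamma_mR_m\le z_m$. For general $u,v$, skew-symmetry gives $u^\top M^*\ell_m\ge-\Delta(u)$ and $v^\top M^*r_m\ge-\Delta(v)$. Substituting these three bounds in (5) completes (4).

**Averaging.** By (1), $\gamma_m^2\mathbb E_x\varepsilon_m\le K^2$. Thus $\mathbb E_xz_m\le7K^2+\frac12\mathbb E_xz_{m-1}$, and so $\mathbb E_xz_m\le14K^2$. By (4), $\mathbb E_xR_m\le14K\sqrt{\mathcal E_m}$ for $m\ge2$. Summing over rounds proves the theorem. ∎

## 6 Main Result: Continuous Action Spaces

**`Double-Monster-Inf` [9].** Fix $c>0$. For a distribution $q$ on $\mathcal K\times\mathcal K$, let
$$\mu(q)=\mathbb E_q\Big[\frac{a+b}2\Big],\qquad H(q)=\mathbb E_q\big[(a-b)(a-b)^\top\big]+cI_d .$$
Let $\phi_m$ be the estimate in epoch $m$. Set $\gamma_1=1$ and $\gamma_m=\sqrt{d/(8\mathcal E_m)}$ for $m\ge2$. At context $x$, the algorithm plays
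$$p_m(x)\in\operatorname*{argmax}_q\Big\{\langle\phi_m(x),\mu(q)\rangle+\frac1{\gamma_m}\log\det H(q)\Big\}.\tag{6}$$

### 6.1 Performance Guarantee

**Theorem 3 (Regret of `Double-Monster-Inf`).** *Let $c>0$ and $\rho=(cD^2/d)\max_{2\le m\le N}\gamma_m^2$. Under Assumptions 1, 2 and 3, with probability at least $1-\delta$,*
$$\text{BR-Reg}^{(cont)}_T\le2\tau_1+(102+31\rho)\sum_{m=2}^Nn_m\sqrt{d\,\mathcal E_m}.$$
*In particular, for nondecreasing learning rates and $c=5d/(64D^2\gamma_N^2)$, the factor before the sum is at most $105$.*

For finite $\Phi$, least squares has $\mathcal E_{\rm off}(\delta,n)=O(\log(|\Phi|/\delta)/n)$ [1, 10]. With $\tau_m=2^m$ and $\rho\le1$, the regret is therefore $O\big(\sqrt{dT\log(|\Phi|\log T/\delta)}\big)$.

### 6.2 Regret Analysis of `Double-Monster-Inf`: Proof of Theorem 3

Fix a context and suppress it. Write $\mu_m=\mu(p_m)$ and $H_m=H(p_m)$, and let $a^*$ maximize $\langle\phi^*,\cdot\rangle$ over $\mathcal K$. For $u,v\in\operatorname{conv}\mathcal K$, define the gap and the variance
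$$\Delta(u)=\langle\phi^*,a^*-u\rangle\in[0,2],\qquad V_m(u,v)=\|u-v\|^2_{H_m^{-1}} .$$
We have $\mu_m\in\operatorname{conv}\mathcal K$, and a round of epoch $m$ costs exactly $\Delta(\mu_m)$.

**Step 1: The derivative.** For $a,b\in\mathcal K$, move from $p_m$ toward the point mass at $(a,b)$. Since $p_m$ is a maximizer, the derivative of the objective (6) in this direction is at most zero. Multiplied by $\gamma_m$, this reads
$$\gamma_m\Big\langle\phi_m,\frac{a+b}2-\mu_m\Big\rangle+\operatorname{tr}\Big(H_m^{-1}\big[(a-b)(a-b)^\top+cI_d-H_m\big]\Big)\le0 .$$
The trace equals $V_m(a,b)+c\operatorname{tr}H_m^{-1}-d$. The left side is convex in $(a,b)$, so the inequality extends to the convex hull. Dropping $c\operatorname{tr}H_m^{-1}\ge0$, we get, for all $u,v\in\operatorname{conv}\mathcal K$,
$$V_m(u,v)\le d+\gamma_m\Big\langle\phi_m,\mu_m-\frac{u+v}2\Big\rangle.\tag{7}$$

**Step 2: The recursion.** Let
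$$\varepsilon_m=\|\phi_m-\phi^*\|^2_{H_{m-1}},\qquad z_1=d+2,\qquad z_m=d+\gamma_m^2\varepsilon_m+\tfrac14z_{m-1}.$$
We claim that, for $2\le m\le N$ and all $u,v\in\operatorname{conv}\mathcal K$,
$$\boxed{\,V_m(u,v)+\tfrac12\gamma_m\Delta(\mu_m)\le z_m+\gamma_m\big(\Delta(u)+\Delta(v)\big).\,}\tag{8}$$
Put $w=(u+v)/2$. In proving (8) we may use
$$V_{m-1}(\mu_m,w)\le z_{m-1}+2\gamma_m\big(\Delta(\mu_m)+\Delta(w)\big).\tag{9}$$
For $m=2$ this holds because (7) and Assumption 1 give $V_1\le d+2$. For $m>2$ it follows from (8) at $m-1$ and $\gamma_{m-1}\le2\gamma_m$. Now
$$\begin{aligned}
V_m(u,v)&\le d+\gamma_m\big(\Delta(w)-\Delta(\mu_m)\big)+\gamma_m\langle\phi_m-\phi^*,\mu_m-w\rangle&&\text{by (7)}\\
&\le d+\gamma_m\big(\Delta(w)-\Delta(\mu_m)\big)+\gamma_m^2\varepsilon_m+\tfrac14V_{m-1}(\mu_m,w)&&\text{by Cauchy–Schwarz and AM–GM}\\
&\le z_m+\tfrac32\gamma_m\Delta(w)-\tfrac12\gamma_m\Delta(\mu_m)&&\text{by (9).}
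\end{aligned}$$
Since $\frac32\Delta(w)\le2\Delta(w)=\Delta(u)+\Delta(v)$, this proves (8). Taking $u=v=a^*$ gives
$$\Delta(\mu_m)\le2z_m/\gamma_m.\tag{10}$$

**Step 3: Averaging.** All score differences lie in $[-2,2]$, where $\sigma'\ge\sigma'(2)>1/10$. Hence (1) gives
$$\mathbb E_x\varepsilon_m=\mathbb E_x\,\mathbb E_{(a,b)\sim p_{m-1}}\langle\phi_m-\phi^*,a-b\rangle^2+c\,\mathbb E_x\|\phi_m-\phi^*\|^2\le100\,\mathcal E_m+4cD^2 .$$
Since $\gamma_m^2\mathcal E_m=d/8$, we obtain $\mathbb E_xz_m\le(\frac{27}2+4\rho)d+\frac14\mathbb E_xz_{m-1}$. Starting from $z_1\le3d$, this yields $\mathbb E_xz_m\le(18+\frac{16}3\rho)d$. By (10) and $d/\gamma_m=\sqrt{8d\mathcal E_m}$,
$$\mathbb E_x\Delta(\mu_m)\le(102+31\rho)\sqrt{d\mathcal E_m}\qquad(2\le m\le N).$$
The first epoch costs at most $2\tau_1$. Summing over rounds proves the theorem. ∎

**Remark 4 (Inexact solvers and no ridge).** The proof uses the optimality of $p_m$ only through (7). A solver that achieves (7) with $O(d)$ in place of $d$ changes only the constants. If $\mathcal K-\mathcal K$ spans $\mathbb R^d$, then $H_m$ is invertible even for $c=0$, and the proof applies with $\rho=0$. In that case the algorithm needs to know neither $T$ nor $D$.

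## 7 Perspectives

Both guarantees of [9] follow from tracking how well each epoch's distribution covers the duels between truly good actions. One number per context, $z_m$, measures this coverage, and the same number bounds the regret. Its recursion is linear, so the oracle's average-case guarantee is needed only in the last step.

**Future Work.** Assumption 4 enters once, to show that the best responses in (5) have zero gap. It would be interesting to find a sampling rule that gives a similar recursion for arbitrary preference matrices.

## References

[1] A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. In *AISTATS*, 2012.

[2] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*, 2014.

[3] I. Attias, O. Levy, A. Ryabchenko, Y. Mansour, and U. Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888, 2026.

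[4] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

[5] D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

[6] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[7] H. Qin and C. Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

[8] A. Saha and A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. In *ALT*, 2022.

[9] A. Saha and R. Schapire. Efficient and near-optimal algorithm for contextual dueling bandits with offline regression oracles. In *NeurIPS*, 2025.

[10] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3):1904–1931, 2022.

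[11] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[12] Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

---

# Supplementary Material

The proof of Theorem 3 uses neither appendix.

## A Appendix for Section 4: Feasibility of (2)

We follow the minimax argument of [8, 9], letting the opponent choose a joint distribution on pairs. The matrix $A[(i,j),(k,l)]=M_m[i,k]+M_m[j,l]$ is skew-symmetric with entries in $[-2,2]$. Let $\eta=\min\{\frac12,K^2/(2\gamma_m)\}$. For distributions $p,q$ on $[K]^2$ with all $p_s\ge\eta/K^2$, put
$$F(p,q)=q^\top Ap+\frac2{\gamma_m}\sum_s\frac{q_s}{p_s}.$$
This function is continuous, convex in $p$ and linear in $q$, on compact convex sets. Hence $\min_p\max_qF=\max_q\min_pF$ by the minimax theorem [11]. Given $q$, choose $p_s=(1-\eta)q_s+\eta/K^2$. Since $q^\top Aq=0$,
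$$F(p,q)\le2\eta+4K^2/\gamma_m\le5K^2/\gamma_m .$$
So a single $p$ satisfies this bound for every $q$. Taking $q$ to be a point mass gives (2). ∎

## B Appendix for Section 6: The Corrections Are Necessary

**Proposition 5.** *The high-probability bound $O(\tau_1+\sum_{m\ge2}n_m\sqrt{d\mathcal E_m})$ can fail for `Double-Monster-Inf`, with an exact least-squares oracle and $\tau_m\ge2^m$, in each of the following cases.*

1. *Assumptions 1, 2 and 3 hold, but $c=5d/(64D^2\gamma_N)$.*
2. *Assumptions 2 and 3 hold and $c>0$ is arbitrary, but the bounds of Assumption 1 hold only for $\phi^*$.*
3. *Assumptions 1 and 2 hold and $c>0$ is arbitrary, but Assumption 3 is dropped.*

*Proof.* Take a single context, the unit ball $\mathcal K$, a unit vector $e$, and $D=1$. Let $\phi^*=e$ and $\Phi=\{e,-Be\}$ with $B\ge1$. The oracle is least squares, with ties broken toward $-Be$.

*The oracle satisfies Assumption 2.* Let $f$ be the wrong predictor and $s=\mathbb E(f-f^*)^2$. The variable $(f-o)^2-(f^*-o)^2$ has mean $s$ and variance at most $4s$. For $s>0$, Chebyshev's inequality shows that $f$ is returned with probability at most $4/(ns)$. Thus $\mathcal E_{\rm off}(\delta,n)=4/(\delta n)$ is a valid guarantee. We run the algorithm with $\delta=1/4$, so that for $m\ge2$,
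$$\mathcal E_m=32m^2/n_{m-1},\qquad\gamma_m=\sqrt{dn_{m-1}}/(16m).$$

*Two observations.* First, if $a_t=b_t$ throughout an epoch, the two predictors tie and the next estimate is $-Be$.

Second, suppose $\phi_m=\beta g$, where $g$ is a unit vector and $\beta\gamma_mc>8$. Then $p_m$ is the point mass at $(g,g)$. To see this, note that
$$\log\det H(q)\le d\log c+\tfrac1c\,\mathbb E_q\|a-b\|^2,$$
$$\|a-b\|^2\le2\|a-g\|^2+2\|b-g\|^2\le8\Big(1-\Big\langle g,\frac{a+b}2\Big\rangle\Big).$$
So the objective (6) at $q$ is below its value at the point mass by at least $(\beta-\frac8{\gamma_mc})(1-\langle g,\mu(q)\rangle)$. This is positive for every other $q$.

*Case 1.* Take $B=1$, $d=256$, $n_m=4^m$ and $T=\tau_N$ with $N\ge2$. The rates $\gamma_m=2^{m-1}/m$ are nondecreasing, and the claimed bound is $O(\sqrt T\log T)$. Here $c=20/\gamma_N$ and $\gamma_{N-1}>\gamma_N/2$, so $\gamma_mc>8$ in the last two epochs. Epoch $N-1$ therefore has $a_t=b_t$ throughout. Hence $\phi_N=-e$, and epoch $N$ plays only $(-e,-e)$. The regret is at least $2n_N\ge T$ with probability one.

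*Case 2.* Keep this dimension and schedule, and take $B>\max\{1,8/c\}$. The empty dataset gives $\phi_1=-Be$. Since all $\gamma_m\ge1$, the two observations show that every round plays $(-e,-e)$. The regret is $2T$.

*Case 3.* Take $B=d=1$, $e=1$, epoch lengths $(2,k^4,k,k^5)$ with $k$ large, and $T=\tau_4$. Then $\gamma_3=k^2/48$ and $\gamma_4=\sqrt k/64$, and the claimed bound is $O(k^{9/2})$.

Replacing $a$ and $b$ by conditionally independent signs with means $a$ and $b$ preserves $\mu(q)$ and increases $H(q)$ by $\mathbb E_q[2-a^2-b^2]$. So $p_m$ is supported on $\{\pm1\}^2$. Applying (7) with $u=v=\phi_m$ gives
$$\Pr_{p_m}(a\ne b)\le1-\phi_m\mu_m\le1/\gamma_m .$$
With probability at least $1-48/k$, epoch 3 therefore has $a_t=b_t$ throughout. On that event $\phi_4=-1$, so $\Delta(\mu_4)\ge2-64/\sqrt k$. The regret is then at least $(2-o(1))k^5$. ∎
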